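# Consort: Minimax-Optimal Anonymous Centroids for Federated Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated clustering can be made anonymous by having each client upload only the means of $L$ equally sized groups of its samples. Orchestra forms these groups by local clustering, after which a server sorts the means into $G$ equally sized clusters. We ask how much clustering cost this must add, and whether local clustering is the right way to form the groups. For data in the unit ball of $\mathbb R^D$, $D\ge3$, we show that the minimax added cost, taken uniformly over the global centroids, has order
$$L^{-2/D}\sqrt{\min\{1,\ \log G/d\}},\qquad d=\min\{D,\lceil\log L\rceil\}.$$
The constants are absolute, and no separation or heterogeneity is assumed. The rate is attained by *Consort*, a grouping rule based on linear programming. Its single grouping controls the Jensen gap of every convex function by the Gaussian width of that function's slopes, which contains the optimal covariance-loss bound as a special case. In contrast, exact local $k$-means has a worse exponent in every fixed dimension and can lose a constant in high dimension, however large $L$ is.

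## 1. Introduction

*Federated clustering* asks a server to partition data that it may not see. Orchestra (Lubana et al., 2022) does this with two levels of equal-size clustering. Each client splits its $N=mL$ representations into $L$ groups of $m$ and uploads the group means, so every uploaded vector stands for $m$ samples. The server splits the means into $G$ clusters of equal size, and each sample inherits the cluster of its mean. The generalization bound of Lubana et al. compares this outcome with that of an idealized server that sees every sample. It takes the agreement between the two as a hypothesis.

We ask a question that this comparison leaves open: *how close can $L$ anonymous averages bring the server to the idealized setting, and how should a client choose them?* The difficulty is that a client must commit to its groups before the cluster boundaries are known. These boundaries depend on the other clients, through both the global centroids and the size constraint.

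The obvious choice is to make each group as tight as possible. We show that this is not optimal. Tight groups can all discard the same direction, which may be the one the server needs. Our contributions are as follows.

- **The Price of Anonymity (§3):** We determine the minimax added cost up to absolute constants, jointly in $D$, $G$ and $L$, for every group size $m\ge2$.
- **One Grouping for All Convex Functions (§3, §4):** We give a rule whose output does not depend on $G$ and has optimal Jensen gaps simultaneously for all convex functions.
- **Limits of Local Clustering (§5):** We show that optimal equal-size $k$-means misses this rate. It can leave half the samples inconsistently assigned.

## 2. Preliminaries

**Clustering from Summaries:** Clustering local centers gives constant-factor approximations (Guha et al., 2003). It recovers the target clusters under separation and heterogeneity assumptions (Dennis et al., 2021). Without such assumptions, the usual analysis charges each sample for the distance it moves. Equal-mass quantization (Chevallier, 2018) then gives error $O(L^{-1/D})$, and we double this exponent.

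Coresets for size-constrained $k$-means achieve relative error $\varepsilon$ with $O(G^3\varepsilon^{-D-1})$ points (Huang et al., 2019) or $\tilde O(G\varepsilon^{-6})$ points (Prabhu et al., 2026). These are not anonymous averages, and the latter are raw samples. Like Prabhu et al., we handle size constraints through the transport dual.

**Anonymous Averages:** The closest work concerns the covariance lost when data in the unit ball are replaced by $L$ group means. Boedihardjo et al. (2021) introduced this problem. Jain et al. (2022) obtained its optimal dimension-free rate, $1/\sqrt{\log L}$ in Frobenius norm. Their theorem controls quadratic functions, whereas cluster assignments involve maxima of affine functions. Second-order quantization bounds are classical for smooth functions (Pagès, 1998). For nonsmooth convex functions, Lemaire et al. (2019) prove such bounds in one dimension under density assumptions.

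**Geometric Tools:** Several ideas in our proofs are borrowed. Removing one group at a time while playing against a mixture of tests comes from partitions with low crossing number (Chazelle & Welzl, 1989; Matoušek, 1992). Har-Peled (2009) uses linear programs in that setting. Indexing tangent planes by position plus slope goes back to Minty (1962) and Dudley (1974). Lemma A.3 is a version of the entropy bound of Bronshtein (1976) with explicit dependence on dimension, proved by the coding method of Kolmogorov & Tikhomirov (1959). Rates of the form $1/\sqrt{\log L}$ are also familiar from weak regularity (Frieze & Kannan, 1999).

**Notations:** Let $B$ be the unit ball of $\mathbb R^D$, $D\ge3$. Each of $K$ clients holds $N=mL$ samples in $B$, where $m,L\ge2$, and $G\ge2$ divides $KL$. The symbols $\lesssim,\gtrsim$ hide absolute constants, and $\operatorname{avg}$ is an average over samples. Logarithms are natural unless subscripted. Put
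$$d=\min\{D,\lceil\log L\rceil\},\qquad r=L^{-2/D}/\sqrt d .$$
A *grouping* $P$ splits a client's samples into $L$ groups of $m$, and $\bar x$ is the mean of the group containing $x$. A *local rule* chooses a grouping, possibly at random, without seeing other clients' data. The *Jensen gap* of a convex $\varphi$ is
$$J_\varphi(P)=\operatorname{avg}\,[\varphi(x)-\varphi(\bar x)]\ge0 .$$
We write $J_\varphi(S)$ for the same average over a single group $S$.

The Gaussian width of $U\subset\mathbb R^D$ is $w(U)=\mathbb E\sup_{u\in U}\langle\gamma,u\rangle$, where $\gamma\sim\mathcal N(0,I_D)$. A *slope field* of $\varphi:B\to\mathbb R$ is a map $u$ with $\varphi(y)\ge\varphi(x)+\langle u(x),y-x\rangle$ for all $x,y\in B$. The class $\mathcal W$ consists of the functions that have a slope field with $w(u(B))\le1$.

## 3. Anonymity: The Price of Playing in Unison

We first measure the distance to the idealized setting. Given centroids $\mu\in B^G$, an assignment $\pi$ of all samples to $[G]$ has cost $\operatorname{avg}|x-\mu_{\pi(x)}|^2$. It is *balanced* if its clusters have equal sizes.

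**Definition 3.1.** ($\Delta$, Price of Anonymity) Let $I(\mu)$ be the least cost of a balanced assignment. Let $F(\mu)$ be the least cost of a balanced assignment that is constant on every local group. Then $\Delta=\sup_{\mu\in B^G}[F(\mu)-I(\mu)]$.

The server's objective on the uploaded means is $F(\mu)-V$, where $V=\operatorname{avg}|x-\bar x|^2$ does not depend on $\mu$. A server that solves its own problem to accuracy $\eta$ therefore produces a clustering of the samples with cost at most $\min I+\Delta+\eta$.

Duality bounds $F-I$ by the Jensen gap of a convex function. The client does not know which function this will be, so we control all of them at once.

**Proposition 3.2.** *For any $mL$ points of $B$, the grouping $P$ returned by Consort (§4) satisfies*
$$\mathbb E\sup_{\varphi\in\mathcal W}J_\varphi(P)\lesssim r .$$
*For every $D,L,m$, there is a dataset on which all groupings have $\sup_{\varphi\in\mathcal W}J_\varphi(P)\gtrsim r$.*

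*In words, a convex function loses no more than $r$ times the width of its slopes, up to a constant, however nonsmooth it is.* In particular, one equal-size grouping has gap $O(L^{-2/D})$ for all convex 1-Lipschitz functions.

Quadratic functions give the covariance loss $\Sigma=\operatorname{avg}(x-\bar x)(x-\bar x)^T$. For $\Sigma\ne0$, the function $x^T\Sigma x/(2\|\Sigma\|_F)$ belongs to $\mathcal W$ and has gap $\|\Sigma\|_F/2$. Hence $\mathbb E\|\Sigma\|_F\lesssim r\lesssim1/\sqrt{\log L}$. This recovers the rate of Jain et al. and sharpens it when $D\ll\log L$. Maxima of affine functions answer our question.

**Proposition 3.3.** *Let $R=L^{-2/D}\sqrt{\min\{1,\log G/d\}}$.*

*(a) If all clients use Consort, every federation has $\mathbb E\Delta\lesssim R$.*

*(b) For every $D,G,L,m$ and every local rule, some federation has $\mathbb E\Delta\gtrsim R$.*

*(c) For $G=2$, the lower bound also holds at the optimum: for every local rule, some federation has $\mathbb E[\min F-\min I]\gtrsim R$.*

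In fixed dimension, a price of $\varepsilon$ needs on the order of $\varepsilon^{-D/2}$ centroids, whatever $G$ is. In unrestricted dimension, it needs $G^{\Theta(1/\varepsilon^2)}$ centroids for small $\varepsilon$. *For a given $L$, the group size $m$ does not affect the rate: averaging pairs is already as costly as averaging thousands.*

The upper bound also covers the entropic objective used by Sinkhorn–Knopp clustering (§A.5). It further controls the consistency fraction $c$ of Lubana et al. at any common set of centroids $\mu$. Suppose that all but a fraction $f$ of the samples prefer their idealized cluster by a margin $\tau$, as defined in §A.5. Then $c\ge1-f-\Delta/\tau$.

## 4. Method: How to Seat a Consort

**Pipeline:** A client with samples $x_1,\dots,x_N$ draws $n=400ND$ independent standard Gaussian vectors $\gamma_1,\dots,\gamma_n$ and sets $\gamma_{n+t}=-\gamma_t$. It then removes groups $S_L,S_{L-1},\dots,S_1$ in turn. When $km$ samples remain, it takes two steps.

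1. *Choosing a Distribution:* Let $a,i$ range over the remaining samples and $t$ over $[2n]$. Minimize $\tau$ over nonnegative $p_a,y_{ai},\theta_{ti}$ subject to
$$\sum_ap_a=1,\qquad y_{ai}\le p_a,\qquad\sum_iy_{ai}=mp_a,\tag{1}$$
$$\sum_i\theta_{ti}=\tau,\qquad \zeta_i(y):=\frac1m\sum_a(y_{ai}+y_{ia})(x_i-x_a)=\frac1{2n}\sum_t\theta_{ti}\gamma_t.\tag{2}$$

2. *Drawing a Group:* Draw a pivot $a$ from $p$. Lay half-open intervals of lengths $y_{ai}/p_a$ end to end on $[0,m)$, and draw $\omega$ uniformly from $[0,1)$. Let $S_k$ consist of the samples whose intervals contain one of $\omega,\omega+1,\dots,\omega+m-1$. This group has exactly $m$ members and, given $a$, contains $i$ with probability $y_{ai}/p_a$. If the program is infeasible, take any $m$ remaining samples instead.

The vector $\zeta_i$ is the net displacement of sample $i$ from its possible partners. The program keeps it small by letting displacements cancel, so that no direction is discarded systematically. In total, Consort solves $L$ linear programs of size polynomial in $N$ and $D$. The upload and the server are the same as in Orchestra.

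## 5. Local Clustering: Out of Tune

We compare Consort with exact equal-size $k$-means, the unregularized form of Orchestra's local step. This rule chooses the grouping that minimizes $V$.

**Proposition 5.1.** *Let $G=K=2$, let $m$ be even, and let both clients use exact equal-size $k$-means.*

*(a) For every $D$ and $L$, some federation has $\Delta\ge\frac12L^{-1/(D-1)}$.*

*(b) If $D>L\ge4$, some federation on the unit sphere has $\min F-\min I\ge\frac14-\frac3{4L}$. Whatever the server does, exactly half the samples agree with the idealized optimal clustering.*

| Worst-case $\Delta$ for $G=2$ | Fixed $D\ge3$ | $D\ge1+\log L$ |
|---|---|---|
| Bound from distance moved | $O(L^{-1/D})$ | $O(1)$ |
| Equal-size $k$-means | $\Omega(L^{-1/(D-1)})$ | $\Omega(1)$ |
| **Consort (minimax optimal)** | $\Theta(L^{-2/D})$ | $\Theta(1/\sqrt{\log L})$ |

Part (b) is compatible with the analysis of Lubana et al., which treats $c$ as given. It shows that raising $L$ does not by itself guarantee that $c$ is close to 1.

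## 6. Conclusion

We determined the minimax price of replacing samples by equal-size averages in balanced clustering, and gave a rule that attains it where local $k$-means does not. The results have several limits. They are worst-case rates with large constants, so they make no numerical prediction at $L=8$ or $16$, and we ran no experiments. Anonymity here refers to group size and does not imply differential privacy. The lower bounds concern clusterings in which samples inherit their group's assignment. Whether the dependence on $G$ remains sharp for $\min F-\min I$ is open.

# Appendix

After collecting background (§A.1), we analyze one draw of Consort (§A.2) and bound the entropy of $\mathcal W$ (§A.3). We then prove the three propositions (§A.4–A.7).

## A. Deferred Proofs

### A.1. Background

We use three classical facts (Vershynin, 2018; Artstein-Avidan et al., 2015).

- *Sudakov's inequality.* For an absolute $C_0$, if $w(U)\le1$, then a subset of $U$ with pairwise distances above $\varepsilon$ has at most $e^{C_0/\varepsilon^2}$ points.
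- *Urysohn's inequality.* A compact convex $T\subset\mathbb R^D$ has $\operatorname{vol}T/\operatorname{vol}B\le(w(T)/w(B))^D$.
- *Gaussian concentration.* A $\lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\lambda^2)}$.

Width is additive under Minkowski sums, is unchanged by translations and closed convex hulls, and does not increase under orthogonal projections. Also $\operatorname{diam}U\le\sqrt{2\pi}\,w(U)\le3w(U)$ and $\sqrt{2D/\pi}\le w(B)\le\sqrt D$. Any $G$ points of $B$ have width at most $\sqrt{2\log G}$.

For a slope field $u$, write $\ell_x(y)=\varphi(x)+\langle u(x),y-x\rangle$. The slope inequalities at $x$ and $y$ give
$$0\le\varphi(y)-\ell_x(y)\le\langle u(y)-u(x),y-x\rangle.\tag{3}$$
Affine functions have zero Jensen gap. Subtracting $\ell_0$, we may therefore take suprema of gaps over the subclass $\mathcal W_0$ on which $\varphi(0)=0$ and $u(0)=0$. On this subclass, $|u|\le3$ and $0\le\varphi\le3$.

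**Lemma A.1.** *If $w(U)\le1$, a subset of $B+\sqrt D\,U$ with pairwise distances above $\rho$ has at most $(1+5/\rho)^D$ points.*

*Proof.* The set $T=B+\sqrt D\,\overline{\operatorname{conv}}\,U$ has $w(T)/w(B)\le1+\sqrt{\pi/2}<5/2$. Balls of radius $\rho/2$ around the points are disjoint and lie in $T+(\rho/2)B$. Apply Urysohn's inequality to this set. ∎

### A.2. One Draw of Consort

For $u=(u_1,\dots,u_N)\in(\mathbb R^D)^N$, put
$$w(u)=w(\{u_1,\dots,u_N\}),\qquad\hat w(u)=\frac1{2n}\sum_{t=1}^{2n}\max_i\langle\gamma_t,u_i\rangle .$$
Let $\mathcal E$ be the event that $w(u)/2\le\hat w(u)\le2w(u)$ for all $u$. By repeating entries, this also covers shorter tuples.

We claim that $\Pr(\mathcal E)\ge1-e^{-ND}$. Both functions are seminorms that vanish on constant tuples, and $w$ is a norm on the quotient. If $w(u)=1$, the map $\gamma\mapsto\frac12\max_{i,j}\langle\gamma,u_i-u_j\rangle$ has mean 1 and is $\frac32$-Lipschitz. Since $\hat w(u)$ averages $n$ independent values of this map, $\Pr(|\hat w(u)-1|>\frac14)\le2e^{-n/72}$.

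The unit sphere of $w$ has a $\frac18$-net of size at most $17^{ND}$. Outside an event of probability $2\cdot17^{ND}e^{-n/72}\le e^{-ND}$, we have $|\hat w-1|\le\frac14$ on the net. The maximum of $\hat w$ on the sphere is then at most $\frac54\cdot\frac87=\frac{10}7$, and its minimum is at least $\frac34-\frac{10}{56}>\frac12$. This proves the claim.

Define
$$\alpha_k=\begin{cases}25\,k^{-2/D}/\sqrt D,&k\ge2^D,\\[2pt] 2\sqrt{2C_0/\log(k+1)},&k<2^D.\end{cases}$$
Let $\mathbb E_k$ denote expectation given the Gaussian vectors and $S_L,\dots,S_{k+1}$.

**Lemma A.2.** *On $\mathcal E$, we have $\mathbb E_kJ_\varphi(S_k)\le4\alpha_k$ for all $\varphi\in\mathcal W$. Moreover, $\bar\alpha:=4\sum_{k\le L}\alpha_k\lesssim Lr$.*

*Proof.* Attach arbitrary vectors $u_i$ to the $km$ remaining samples. We first find a pivot $a$ and an $m$-set $S$ such that
$$\langle u_i-u_a,x_i-x_a\rangle\le\alpha_kw(u)\quad\text{for all }i\in S.\tag{4}$$
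If $w(u)=0$, the $u_i$ coincide and there is nothing to prove. Otherwise scale so that $w(u)=1$.

Suppose $k\ge2^D$. Put $z_i=x_i+\sqrt D\,u_i$ and $\rho=10k^{-1/D}\le5$. By Lemma A.1, a maximal subset of the $z_i$ with pairwise distances above $\rho$ has at most $(10/\rho)^D=k$ points. One of them, $z_a$, is therefore within $\rho$ of $z_i$ for at least $m$ indices $i$. For these indices,
$$\sqrt D\,\langle u_i-u_a,x_i-x_a\rangle\le|z_i-z_a|^2/4\le\rho^2/4,$$
which gives (4).

Suppose $k<2^D$. Apply the same argument to the $u_i$ themselves, with radius $\alpha_k/2$. Sudakov's inequality bounds the number of centers by $\lfloor\sqrt{k+1}\rfloor\le k$. Since $|x_i-x_a|\le2$, we again get (4).

Next, note the identity
$$\sum_i\langle u_i,\zeta_i(y)\rangle=\frac1m\sum_{a,i}y_{ai}\langle u_i-u_a,x_i-x_a\rangle.\tag{5}$$
The tuples $\zeta(y)$ allowed by (1) form a compact convex set. For fixed $\tau$, the tuples $(\frac1{2n}\sum_t\theta_{ti}\gamma_t)_i$ form another, whose support function is $\tau\hat w$. If these sets were disjoint for $\tau=2\alpha_k$, separation would give a $u$ for which (5) exceeds $2\alpha_k\hat w(u)\ge\alpha_kw(u)$ for every $y$ allowed by (1). Taking $p_a=1$ and $y_{ai}=\mathbf 1\{i\in S\}$ contradicts (4). So the program is feasible, with $\tau\le2\alpha_k$.

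Now take $\varphi\in\mathcal W$ and $u_i=u(x_i)$. At the mean of $S_k$, we have $\varphi\ge\ell_{x_a}$. Thus (3) gives
$$J_\varphi(S_k)\le\frac1m\sum_{i\in S_k}\langle u_i-u_a,x_i-x_a\rangle .$$
The conditional expectation of the right side is (5), which is at most $\tau\hat w(u)\le4\alpha_k$.

Finally, $\sum_{k\le M}(\log(k+1))^{-1/2}\lesssim M/\sqrt{\log(M+1)}$, and $\sum_{k\le L}k^{-2/D}\le3L^{1-2/D}$ because $D\ge3$. If $L<2^D$, the first estimate suffices, as $L^{-2/D}\ge1/4$. Otherwise use both, together with $2^D\le4L^{1-2/D}$. ∎

### A.3. Entropy of $\mathcal W_0$

**Lemma A.3.** *There is an absolute $A\ge2$ with the following property. For each integer $j\ge0$, the class $\mathcal W_0$ contains a net $\mathcal N_j$ of uniform radius $\varepsilon_j=7\cdot4^{-j}/\sqrt D$ with $\log|\mathcal N_j|\le h_j:=(A2^j)^D$.*

*Proof.* Rescale to $f=\sqrt D\,\varphi$ and $\xi=\sqrt D\,u$. In this proof, $\ell_x$ denotes the tangents of $f$. Put $z(x)=x+\xi(x)$. By (3), $|z(x)-z(y)|\le\rho$ implies
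$$|x-y|\le\rho,\qquad|\xi(x)-\xi(y)|\le\rho,\qquad0\le f(y)-\ell_x(y)\le\rho^2/4.\tag{6}$$

Let $\rho_i=2^{-i}$. Independently of $f$, fix a maximal set $\Gamma_i\subset\mathbb R^D$ with pairwise distances above $\rho_i$. Given $f$, choose a maximal $Y_i\subset B$ whose $z$-values have pairwise distances above $\rho_i$. Lemma A.1 gives $|Y_i|\le(6\cdot2^i)^D$. To each $x\in Y_i$, attach a triple $(p,v,t)\in\Gamma_i\times\Gamma_i\times\rho_i^2\mathbb Z$ with
$$|p-x|\le\rho_i,\qquad|v-\xi(x)|\le\rho_i,\qquad|t-\ell_x(p)|\le\rho_i^2.$$
Call the set of these triples the *level-$i$ code* of $f$.

*Functions with the same code are close.* Let $f$ and $\tilde f$ share a level-$j$ code, and put $\rho=\rho_j$. Given $y\in B$, choose $x\in Y_j$ with $|z(y)-z(x)|\le\rho$, and let $(p,v,t)$ be its triple. Then $|y-p|\le2\rho$, so $|\ell_x(y)-t-\langle v,y-p\rangle|\le3\rho^2$. The tangent of $\tilde f$ that has this triple obeys the same bound. Hence $f(y)\le\tilde f(y)+6\rho^2+\rho^2/4$. By symmetry, $\|f-\tilde f\|_\infty\le7\rho^2$.

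*There are few codes.* At level 0, we have $|p|\le2$, $|v|\le3\sqrt D+1$ and $|t|\le6\sqrt D+1$. There are at most $(CD)^D$ such triples for an absolute $C$. The logarithm of the number of level-0 codes is therefore at most $6^D\log(1+(CD)^D)$.

Put $\rho=\rho_i$, and let $x'\in Y_{i+1}$ have triple $(p',v',t')$. Choose $x\in Y_i$ with $|z(x)-z(x')|\le\rho$, and let its triple be $(p,v,t)$. By (6), $|p'-p|\le3\rho$ and $|v'-v|\le3\rho$. Comparing $t'$ with $\ell_{x'}(p')$, then with $\ell_x(p')$, and then with $t+\langle v,p'-p\rangle$ gives
$$|t'-t-\langle v,p'-p\rangle|\le\tfrac14\rho^2+\tfrac34\rho^2+4\rho^2=5\rho^2.$$
By volume comparison, each triple thus has at most $13^D\cdot13^D\cdot41$ possible successors. Given the level-$i$ code, the next code is a subset of a known set of size at most $41\cdot169^D(6\cdot2^i)^D$.

Summing over $i<j$ bounds the logarithm of the number of level-$j$ codes by $(A2^j)^D$. Choose one function for each code. ∎

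### A.4. Proposition 3.2: Upper Bound

We show that $\mathbb E\sup_{\mathcal W}J_\varphi(P)\lesssim r$. The complement of $\mathcal E$ contributes at most $3e^{-ND}\lesssim r$, so fix Gaussian vectors in $\mathcal E$. Put
$$M_\varphi=\sum_k\big[J_\varphi(S_k)-\mathbb E_kJ_\varphi(S_k)\big].$$
Lemma A.2 gives $LJ_\varphi(P)\le\bar\alpha+M_\varphi$ for all $\varphi\in\mathcal W$.

**Increments.** Let $\varphi,\psi\in\mathcal W$ satisfy $\|\varphi-\psi\|_\infty\le\varepsilon$, and put $X_k=J_\varphi(S_k)-J_\psi(S_k)$. Then $|X_k|\le2\varepsilon$. Since Jensen gaps are nonnegative,
$$\mathbb E_kX_k^2\le2\varepsilon\,\mathbb E_k[J_\varphi(S_k)+J_\psi(S_k)]\le16\varepsilon\alpha_k .$$
Apply $e^x\le1+x+x^2$ for $|x|\le1$ at each step. For $0<\lambda\le1/(2\varepsilon)$, this gives
$$\mathbb Ee^{\lambda(M_\varphi-M_\psi)}\le e^{4\lambda^2\varepsilon\bar\alpha}.$$
Over any fixed family of at most $e^h$ such pairs, the expected maximum is thus at most $h/\lambda+4\lambda\varepsilon\bar\alpha$. Optimizing $\lambda$ yields
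$$\mathbb E\max(M_\varphi-M_\psi)\le4\sqrt{\varepsilon h\bar\alpha}+2\varepsilon h.\tag{7}$$

**Case $L\ge(2A)^D$.** Here $d=D$. Let $j_*$ be the largest index with $h_{j_*}\le L$. Then $\varepsilon_{j_*}\le28A^2r$, and for $j\le j_*$,
$$\varepsilon_jh_j=7A^2(A2^j)^{D-2}/\sqrt D\le7A^2\,2^{-(D-2)(j_*-j)}Lr.\tag{8}$$
Also $Lr\ge(2A)^{D-2}/\sqrt D\ge h_0/(4A^2)$.

For $\varphi\in\mathcal W_0$, let $\varphi_j$ be a nearest element of $\mathcal N_j$. Then
$$LJ_\varphi(P)\le2L\varepsilon_{j_*}+\bar\alpha+M_{\varphi_0}+\sum_{j=1}^{j_*}(M_{\varphi_j}-M_{\varphi_{j-1}}).$$
By (7) with $\psi=0$ and $\varepsilon=3$, the expected maximum of $M_{\varphi_0}$ is $\lesssim Lr$. Level $j$ involves at most $e^{2h_j}$ pairs, each at distance at most $5\varepsilon_j$. By (7) and (8), it contributes $\lesssim2^{-(j_*-j)/2}Lr$. These contributions sum to $\lesssim Lr$.

**Case $L<(2A)^D$.** Here $r\gtrsim1/\sqrt{\log L}$. Let $\Pi$ project onto the leading $\min\{D,\lceil\sqrt L\rceil\}$ eigenvectors of $\operatorname{avg}xx^T$. This matrix has trace at most 1, so
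$$\operatorname{avg}\langle v,x-\Pi x\rangle^2\le|v|^2/\sqrt L\quad\text{for all }v.$$
By Jensen's inequality, the same holds with $\bar x$ in place of $x$.

Let $\varphi\in\mathcal W_0$ and $\varepsilon=\sqrt{4C_0/\log L}$. Sudakov's inequality gives an $\varepsilon$-net of $u(B)$ consisting of at most $L^{1/4}$ slopes. Let $\psi$ be the maximum of the corresponding tangents. By (3), $0\le\varphi-\psi\le2\varepsilon$. Bounding a maximum by the square root of a sum of squares gives
$$\operatorname{avg}|\psi(x)-\psi(\Pi x)|\le3L^{-1/8},$$
and likewise for $\bar x$. Consequently, every grouping satisfies
$$J_\varphi(P)\le J_{\psi\circ\Pi}(P)+2\varepsilon+6L^{-1/8}.$$

Each $\psi\circ\Pi$ belongs to $\mathcal W$ and is bounded by 6. It is described by $O(L^{3/4})$ parameters in $[-3,3]$, namely its projected slopes and its intercepts. The family of these functions therefore contains a uniform $1/L$-net whose size has logarithm $h\lesssim L^{3/4}\log L$. This net does not depend on $P$. Pairing its elements with zero in (7) gives
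$$\mathbb E\sup_{\mathcal W}J_\varphi(P)\lesssim\frac{\bar\alpha+h+1}{L}+\varepsilon+L^{-1/8}\lesssim r.\qquad∎$$

### A.5. Proposition 3.3(a)

For $b\in\mathbb R^G$ with $\sum_gb_g=0$, put
$$\varphi_b(x)=\max_g\big(2\langle x,\mu_g\rangle-|\mu_g|^2-b_g\big).$$
Since $G$ divides $KL$, the transportation problems for the samples and for the group means both have integral optima. Linear programming duality and the identity $V+\operatorname{avg}|\bar x|^2=\operatorname{avg}|x|^2$ give
$$I(\mu)=\operatorname{avg}|x|^2-\min_b\operatorname{avg}\varphi_b(x),\qquad F(\mu)=\operatorname{avg}|x|^2-\min_b\operatorname{avg}\varphi_b(\bar x).$$
Taking the $b$ that attains the second minimum, we get
$$F(\mu)-I(\mu)\le\frac1K\sum_{\text{clients}}J_{\varphi_b}(P).$$
The slopes of $\varphi_b$ lie in $2\operatorname{conv}\{\mu_g\}$, whose width is at most $2\sqrt{\min\{2\log G,D\}}$. Proposition 3.2 therefore gives
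$$\mathbb E\Delta\lesssim r\sqrt{\min\{\log G,D\}}.$$
This is the claim unless $d<\min\{\log G,D\}$. In that case $R\ge e^{-2}$, and it suffices to note that $J_{\varphi_b}\le2\operatorname{avg}|x-\bar x|\le2$. ∎

**Sinkhorn Objective.** Entropic regularization replaces the maximum in $\varphi_b$ by a log-sum-exp (Peyré & Cuturi, 2019). This function is convex and has slopes in the same convex hull. The proof thus applies at every temperature.

**Consistency.** Let $\sigma$ and $\pi$ attain $I(\mu)$ and $F(\mu)$, and let $c$ be the fraction of samples on which they agree. Let $b$ be optimal in the formula for $I(\mu)$. A sample's *margin* is the difference between its two smallest values of $|x-\mu_g|^2+b_g$. By complementary slackness, $\sigma$ always selects the smallest value. By balance, $F(\mu)-I(\mu)$ is the average excess of the value that $\pi$ selects. Hence at most a fraction $\Delta/\tau$ of the samples both have margin at least $\tau$ and are assigned differently.

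### A.6. Propositions 3.2 and 3.3: Lower Bounds

**Hard Clients.** Work in the first $d$ coordinates. Put $\kappa=d^{-1/2}$, and regard $Q=[-\kappa,\kappa)^d\subset B$ as a torus. Let $\rho=L^{-1/d}/5$. The unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$. So a maximal subset of $Q$ with pairwise torus distances above $\rho$ has at least
$$\big(2/(\rho\sqrt{2\pi e})\big)^d\ge2L$$
points. Keep $2L$ of these as sites.

Divide $Q$ into $H=q^d$ equal cubes. For large $q$, we can move the sites to cube midpoints while preserving their separation. Put $\lceil m/2\rceil$ samples on each of $L$ sites and $\lfloor m/2\rfloor$ on each of the rest. The *hard clients* hold the $H$ grid translates of this dataset on the torus, with $G$ clients for each translate. Their pooled data are uniform on the midpoints.

In any group of a hard client, each member is farther than $\rho$ from at least $m/3$ members. Variance is half the mean squared pairwise distance, so every grouping has
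$$V\ge\rho^2/6=L^{-2/d}/150.\tag{9}$$
Note that $L^{-2/d}\ge e^{-2}L^{-2/D}$. The covariance loss of a hard client has trace $V$ and rank at most $d$, so $\|\Sigma\|_F\ge V/\sqrt d\gtrsim r$. The quadratic function of §3 now proves the lower bound in Proposition 3.2.

**A Hidden Function.** Let $s=\min\{d,\max\{1,\lfloor\log_2(G/2)\rfloor\}\}$. Draw a uniform $s$-subset $T\subset[d]$ and independent offsets $b_j$ uniform on $[-\kappa,\kappa]$. Put
$$\varphi(x)=s^{-1/2}\sum_{j\in T}|x_j-b_j|,$$
where subscripts now denote coordinates. This is a maximum of $2^s\le\max\{2,G/2\}$ affine functions with unit slopes.

For $|t|\le\kappa$, we have $\mathbb E|t-b_j|=(t^2+\kappa^2)/(2\kappa)$. Hence $\mathbb E\varphi(x)=\frac12\sqrt{s/d}\,|x|^2+\text{const}$ on $Q$, and the mean Jensen gap of any grouping is $\frac12\sqrt{s/d}\,V$.

Fix a local rule and set $K=4GH$. Let $J^{\rm hard}_\varphi$ be the average gap over the hard clients. By (9), some fixed $\varphi$ has $\mathbb EJ^{\rm hard}_\varphi\ge\sqrt{s/d}\,L^{-2/d}/300$. Rounding its offsets to grid boundaries changes every gap by at most $2/q$. With $q$ chosen large enough in advance, the rounded function satisfies
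$$\mathbb EJ^{\rm hard}_\varphi\gtrsim R.\tag{10}$$
We now choose the data of the other $3GH$ clients. This choice does not affect the law of the hard clients' groupings.

**Proof of Proposition 3.3(b).** Assign each hard sample to an affine piece of $\varphi$ that is maximal there. Let $p_a$ be the fraction assigned to piece $a$, and give that piece $\lceil p_aG/4\rceil$ clusters. This uses at most $G/4+G/2$ clusters if $G\ge4$, and at most 2 otherwise. Give the leftover clusters to any piece with $p_a>0$.

Each cluster has $4HN$ places, so the $p_aGHN$ hard samples of piece $a$ fit in its clusters. Fill every empty place with a duplicate of a hard sample of the same piece. Distribute these duplicates among the other clients. Call the resulting balanced assignment $\sigma$.

Let $\ell_g$ be the piece of cluster $g$, and let $\mu_g$ be its slope. Then $|x-\mu_g|^2-|x|^2+2\ell_g(x)$ depends only on $g$. For any balanced $\pi$ that is constant on groups, it follows that
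$$\operatorname{cost}(\pi)-\operatorname{cost}(\sigma)=2\operatorname{avg}[\varphi(x)-\ell_{\pi(x)}(\bar x)]\ge2\operatorname{avg}[\varphi(x)-\varphi(\bar x)]\ge\tfrac12J^{\rm hard}_\varphi.$$
So $\Delta\ge J_\varphi^{\rm hard}/2$, and (10) finishes the proof. ∎

**Proof of Proposition 3.3(c).** Now $\varphi(x)=|x_j-b|$, and assignments take values $\pm1$. With its best centroids, a balanced $\pi$ has cost
$$\operatorname{avg}|x-\operatorname{avg}x|^2-|\operatorname{avg}\pi x|^2.\tag{11}$$
Set $\sigma=\operatorname{sign}(x_j-b)$ on the hard samples. Place the other samples at $\pm e_j$, with $\sigma=\pm1$, in the numbers that make $\sigma$ balanced. The pooled hard data have independent centered coordinates, and on them $\sigma$ is nondecreasing in $x_j$. Hence $\operatorname{avg}\sigma x=\beta e_j$ with $\beta\ge3/4$.

Let $\pi$ be balanced and constant on groups. Write
$$\operatorname{avg}\pi x=(\beta-\Lambda)e_j+z,\qquad z\perp e_j .$$
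Replacing $\pi$ by $-\pi$ if needed, assume $\Lambda\le\beta$. Balance gives
$$\Lambda=\operatorname{avg}(\sigma-\pi)(x_j-b)=2\operatorname{avg}|x_j-b|\mathbf 1\{\pi\ne\sigma\}.$$
Since $\operatorname{avg}\pi(x_j-b)\le\operatorname{avg}|\bar x_j-b|$, we also have $\Lambda\ge J^{\rm hard}_\varphi/4$.

It remains to bound $|z|^2$, which is what the server gains by tilting its centroids. Take a unit $v\perp e_j$, and put $Z=\langle x,v\rangle$. For every $\lambda>0$,
$$\langle z,v\rangle\le2\operatorname{avg}|Z|\mathbf 1\{\pi\ne\sigma\}\le\frac\Lambda\lambda+2\operatorname{avg}\Big(|Z|-\frac{|x_j-b|}\lambda\Big)_+ .$$
Only hard samples contribute to the last term. On them, $Z$ is independent of $x_j$ and has second moment at most $\kappa^2/3$.

Since $b$ is a grid boundary, the function $t\mapsto(|Z|-|t-b|/\lambda)_+$ is convex on each grid interval. Its average over the midpoints is therefore at most its average over $[-\kappa,\kappa]$, which is at most $\lambda Z^2/(2\kappa)$. Hard samples are a quarter of the total, so
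$$|z|\le\Lambda/\lambda+\lambda\kappa/12 .$$
Optimizing $\lambda$ gives $|z|^2\le\kappa\Lambda/3\le\Lambda/3$. By (11), the cost of $\pi$ exceeds that of $\sigma$ by
$$\beta^2-(\beta-\Lambda)^2-|z|^2\ge\big(\beta-\tfrac13\big)\Lambda\ge\tfrac5{48}J^{\rm hard}_\varphi .$$
Taking expectations and using (10) finishes the proof. ∎

### A.7. Proposition 5.1

Take $t>0$ and points $v_1,\dots,v_L\in\mathbb R^{D-1}$ with pairwise distances above $2t$. Give both clients $m/2$ copies of each point $(v_i,\pm t)$.

The local objective is proportional to the sum, over samples, of the squared distances to the members of their own group. The $m$ samples nearest to any sample, itself included, are exactly those with the same $v_i$. So the unique optimal grouping collects these samples, and every uploaded mean has last coordinate zero. Every $\pi\in\{\pm1\}$ that is constant on groups thus has $\operatorname{avg}\pi x_D=0$.

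(a) Put $\rho=\frac12L^{-1/(D-1)}$. By volume comparison, the ball of radius $\frac12$ in $\mathbb R^{D-1}$ contains $L$ points with pairwise distances above $\rho$. Use these as the $v_i$, with $t=\rho/2$. At $\mu=(e_D,-e_D)$, the cost of $\pi$ is $\operatorname{avg}|x|^2+1-2\operatorname{avg}\pi x_D$. The balanced assignment $\operatorname{sign}x_D$ has $\operatorname{avg}\pi x_D=t$, so $F(\mu)-I(\mu)\ge2t=\rho$.

(b) Take $v_i=\frac{\sqrt3}2e_i$ and $t=\frac12$. The second moment matrix is diagonal, with entry $\frac14$ in the last coordinate and entries at most $\frac3{4L}<\frac14$ elsewhere. By Cauchy–Schwarz, $|\operatorname{avg}\pi x|^2\le\frac14$, with equality exactly when $\pi=\pm\operatorname{sign}x_D$. If $\pi$ is constant on groups, then $\operatorname{avg}\pi x\perp e_D$, so $|\operatorname{avg}\pi x|^2\le\frac3{4L}$. Equation (11) gives the cost bound. The idealized clustering splits every group evenly, so exactly half of each group agrees with it. ∎
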